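\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{axiom}{Axiom}[section]
\newtheorem{lemma}[axiom]{Lemma}
\newtheorem{theorem}[axiom]{Theorem}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\zz}{{\mathbb{Z}}}
\newcommand{\LL}{{\mathbb{L}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\cS}{\mathsf{S}}

\title{{\bf The Wiener quadratic assignment problem on the rectilinear grid is strongly NP-hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of placing records with given access frequencies in the cells of a
two-dimensional array so as to minimize the expected distance between two independent
accesses.
This quadratic assignment problem goes back to Karp, McKellar and Wong (1975), and its
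one-dimensional version is solved by sorting.
We prove that it is strongly NP-hard under the rectilinear metric and under the maximum
metric, both on the unbounded grid and on square arrays.

We also prove that the maximization version is strongly NP-hard on square arrays under the
rectilinear metric.
Hence, unless P=NP, neither of the pseudo-polynomial time algorithms for the Wiener
quadratic assignment problems on a line has a counterpart on the grid.
\end{abstract}

\medskip
\section{Introduction}
An instance of the \emph{Quadratic Assignment Problem} (QAP) consists of two $N\times N$
matrices $A=(a_{ij})$ and $B=(b_{ij})$, and the task is to minimize or maximize
\[ Z_{\pi}(A,B) ~=~ \sum_{i=1}^N\sum_{j=1}^N a_{\pi(i)\pi(j)}\,b_{ij} \]
over all permutations $\pi$.
Much work has gone into the borderline between its easy and its hard special cases; see
\c{C}ela \cite{Cela} and Burkard \& al \cite{BCRW}.
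We show that the problem is already hard when $A$ has rank one and $B$ is the distance
matrix of a square grid.

\subsection{The Wiener QAP}
In a \emph{Wiener QAP}, the first matrix is a product matrix $a_{ij}=\alpha_i\alpha_j$ with
non-negative integers $\alpha_1,\ldots,\alpha_N$, and the second matrix is a distance matrix.
\c{C}ela, Schmuck, Wimer \& Woeginger \cite{CSWW} introduced this name for distances between
points on a line.
They proved that the Wiener Max-QAP on a line is NP-hard in the ordinary sense.
They also showed that both the Max-QAP and the Min-QAP on a line can be solved in
pseudo-polynomial time, by dynamic programming over V-shaped and pyramidal permutations.

We replace the line by a full square array of grid points.
The distance matrix is then determined by $N$, and an instance is just a list of weights.
In Section~\ref{sec:max} we prove that the Wiener Max-QAP on square arrays with rectilinear
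distances is strongly NP-hard.
That proof is short.
Most of the paper is devoted to the minimization version, which is a classical problem in
its own right.

\subsection{The placement of records in an array}
Suppose that $N$ records are stored in distinct cells of $\zz^2$, and that record $i$ is
requested with probability proportional to $\alpha_i$, independently of earlier requests.
Minimizing the expected distance between consecutive requests amounts to the following
problem.
\begin{quote}
{\sc Problem:} {\sc Grid Placement}
\\[1.0ex]
{\sc Input:} Non-negative integers $\alpha_1,\ldots,\alpha_N$ and a bound $C^*$.
\\[1.0ex]
{\sc Question:} Are there distinct cells $p_1,\ldots,p_N\in\zz^2$ with
$\sum_{i<j}\alpha_i\alpha_j\,\mbox{dist}(p_i,p_j)\le C^*$?
\end{quote}
In a one-dimensional array, the organ-pipe arrangement is optimal for all weights.
This follows from a rearrangement theorem of Hardy, Littlewood \& P\'olya \cite{HLP}; see
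\cite{BCRW} for its history and for generalizations.

Karp, McKellar \& Wong \cite{KMW} investigated the two-dimensional problem under the
Euclidean, the rectilinear and the maximum metric.
For the Euclidean metric they gave a heuristic that uses only the ranking of the
frequencies and comes within an additive constant of the optimal expected distance.
For the other two metrics they showed that no such heuristic exists.
Even the case of equal weights turned out to be difficult.
Bender \& al \cite{Bender} noted that its complexity under the rectilinear metric was open,
and Demaine \& al \cite{Town} later solved it in time $O(N^{7.5})$.
For general weights, we know of neither a polynomial time algorithm nor a hardness proof
in the literature.

Our main result is that {\sc Grid Placement} is strongly NP-hard under the rectilinear
metric and under the maximum metric.
The same holds for the Wiener Min-QAP on square arrays under either metric.
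We do not settle the Euclidean case.

The difficulty is that a reduction controls neither the geometry nor the individual
interactions between records.
The weights have to arrange themselves into the gadgets, and one has to prove that no other
arrangement is better, although the objective function is concave.
Section~\ref{sec:structure} decomposes the weights into layers that can be placed
independently.
Section~\ref{sec:reduction} uses minimum cuts to find one large layer whose optimal shape
is known exactly and survives the addition of all the other layers.
These other layers then create a prescribed family of ties.
Section~\ref{sec:min} shows that breaking the ties optimally solves {\sc Max-Cut}.

\medskip
\section{Structure of the Wiener QAP on a grid}
\label{sec:structure}
The map $(x,y)\mapsto(x+y,x-y)$ sends $\zz^2$ onto
$\LL_2=\{(x,y)\in\zz^2: x+y\mbox{ even}\}$, and the rectilinear distance between two images
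is twice the distance between their preimages in the maximum metric.
Hence we only use rectilinear distances, on a lattice $\LL$ that is either $\LL_1=\zz^2$ or
$\LL_2$.
The points of $\LL$ are called \emph{cells}.
For $p=(x,y)$ we write $|p|=|x|+|y|$, and we let $B(j)=\{p\in\LL:|p|\le j\}$.
The eight maps $(x,y)\mapsto(\pm x,\pm y),(\pm y,\pm x)$ are the \emph{symmetries}, and the
images of a cell under them form its \emph{orbit}.

For every $i\ge1$ we introduce four \emph{cuts} $\cE_i,\cW_i,\cN_i,\cS_i$, which are the
half-planes $x\ge i$, $x\le-i$, $y\ge i$, $y\le-i$.
Let $\chi(p)$ be the 0-1 vector that indicates the cuts containing $p$, and let
$\chi(S)=\sum_{p\in S}\chi(p)$.
Then $|p-q|=\|\chi(p)-\chi(q)\|^2$, where $\|\cdot\|$ is the Euclidean norm.

Consider a finitely supported weight function $w$ on the cells with total weight $T$, and
put $m=\sum_p w(p)\chi(p)$.
The \emph{cost} of $w$ is
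\begin{equation}
\label{eq:cost}
C(w) ~=~ \frac12\sum_{p}\sum_{q}w(p)\,w(q)\,|p-q| ~=~ T\sum_p w(p)\,|p|-\|m\|^2,
\end{equation}
which is half of the QAP objective value.
The \emph{potential} of $w$ is the function
\begin{equation}
\label{eq:pot}
P(p) ~=~ T|p|-2\ip{m}{\chi(p)} ~=~ \sum_q w(q)\,(|p-q|-|q|).
\end{equation}
Thus $P(p)$ is the sum of the numbers $T-2m_c$ over all cuts $c$ that contain $p$.
If $w'$ is another weight function of total weight $T$, with vector $m'$, then
(\ref{eq:cost}) gives
\begin{equation}
\label{eq:diff}
C(w')-C(w) ~=~ \sum_p\,(w'(p)-w(p))\,P(p) ~-~ \|m'-m\|^2.
\end{equation}

A \emph{layer} has a positive rational \emph{weight} $c_\ell$ and a positive integer
\emph{size} $r_\ell$.
A \emph{layout} of a finite list of layers chooses for every layer a set $S_\ell$ of
$r_\ell$ cells, and these sets may overlap arbitrarily.
Its weight function is $w(p)=\sum_{\ell:\,p\in S_\ell}c_\ell$.

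\begin{lemma}
\label{le:layers}
In a layout of minimum cost, $P(p)<P(q)$ holds whenever $p\in S_\ell$ and $q\notin S_\ell$.
Its weight function is an optimal placement in $\LL$ of the weights
$\alpha_i=\sum_{\ell:\,r_\ell\ge i}c_\ell$ with $1\le i\le\max_\ell r_\ell$.
\end{lemma}
\proof
The minimum exists, as the costs are non-negative and have a common denominator.
By (\ref{eq:diff}), exchanging $p$ for $q$ in $S_\ell$ changes the cost by
$c_\ell(P(q)-P(p))-c_\ell^2|p-q|$.
This proves the first statement, which implies that the sets $S_\ell$ are nested.
The weight functions of nested layouts are exactly the placements of the $\alpha_i$.
\qed

\medskip
\section{Complexity of the Wiener Max-QAP on a grid}
\label{sec:max}
In this section $\LL=\zz^2$.
We reduce from the following NP-complete problem (see Garey \& Johnson \cite{GJ}).
\begin{quote}
{\sc Problem:} {\sc Set Splitting}
\\[1.0ex]
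{\sc Input:} A finite set of elements, and a family of triples of elements.
\\[1.0ex]
{\sc Question:} Can the elements be colored red and blue so that every triple receives
both colors?
\end{quote}
We number the elements and the triples together by $1,\ldots,M$, where we may assume that
$M$ is large, and we use the array $\{-M,\ldots,M\}^2$.
With $Q=M^{10}$, every cell $(x,y)$ contributes the weight
$Q^3+Q^2(x^2+y^2)+Q(x^4+y^4)$ to the instance.
Some of these weights are increased by small \emph{tokens}.
\begin{itemize}
\itemsep=-0.3ex
\item
If element $v$ lies in triple $t$, then one weight of the orbit of $(v,t)$ gets an
\emph{incidence token} of value $1$.
\item
If element $v$ lies in exactly $d$ triples, then the four weights of the orbit of $(v,0)$
get the tokens $0,d,d,d$.
\item
For every triple $t$, the four weights of the orbit of $(t,0)$ get the tokens $0,0,0,1$.
\end{itemize}
Let $\bar w$ give every cell the average of the weights that belong to its orbit, and let
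$\bar P$ be its potential.
For $|x|\le M$ we have
\[ \sum_{i=-M}^M(|x-i|-|i|)=x^2,\qquad \sum_{i=-M}^M i^2(|x-i|-|i|)=\frac{x^4-x^2}{6}. \]
Hence, on the array and for some number $\theta=O(M^3)$,
\[ \bar P(x,y) ~=~ \left((2M+1)Q^3+\theta Q^2\right)(x^2+y^2)
   +\frac{2M+1}{6}\,Q^2(x^4+y^4)+O(QM^7). \]
The pair $(x^2+y^2,\,x^4+y^4)$ determines the orbit of $(x,y)$.
Both $\bar P$ and the weights increase strictly from orbit to orbit in the lexicographic
order of these pairs, and $\bar P$ is constant on every orbit.
Therefore every assignment $w$ satisfies $\sum_p(w(p)-\bar w(p))\bar P(p)\le0$, with
equality if and only if every orbit receives its own weights.

By (\ref{eq:diff}), we conclude that $C(w)\le C(\bar w)$.
Equality holds if and only if every orbit receives its own weights and, for every
$i=1,\ldots,M$, the four lines $x=\pm i$ and $y=\pm i$ carry equal sums of tokens.

Suppose that equality holds.
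Then all incidence tokens of an element lie on one of its four lines, and we color the
element red if this line is vertical and blue otherwise.
The incidence tokens of a triple lie on three different lines of the triple, and these
cannot all be parallel.
An incidence token lies on a vertical line of its element exactly if it lies on a
horizontal line of its triple.
Thus every triple receives both colors.

Conversely, take a feasible coloring.
We put the token of $v\in t$ at $(v,\pm t)$ if $v$ is red and at $(\pm t,v)$ if $v$ is blue,
and we use opposite signs for the two elements of $t$ that have the same color.
The remaining tokens can then be arranged on the axes so that all line sums agree.
All weights are polynomially bounded, and we obtain the following theorem.

\begin{theorem}
\label{th:max}
The Wiener Max-QAP on square arrays with the rectilinear metric is strongly NP-hard.
\qed
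\end{theorem}

\medskip
\section{A reduction for the placement problem}
\label{sec:reduction}
From now on $\LL$ is either of the two lattices.
We reduce from the following NP-complete problem \cite{GJ}.
\begin{quote}
{\sc Problem:} {\sc Max-Cut}
\\[1.0ex]
{\sc Input:} A simple graph with vertices $1,\ldots,n$ and $\mu\ge1$ edges, and an integer
$\mu^*\le\mu$.
\\[1.0ex]
{\sc Question:} Is there a bipartition of the vertices that separates at least $\mu^*$ edges?
\end{quote}
By adding isolated vertices, we may assume that $n$ exceeds any given constant.
All asymptotic notation refers to $n\to\infty$ and hides only absolute constants.
We put
\[ K=2n^5,\qquad \rho=10K(n+2),\qquad R=\rho^8,\qquad T=1000R^2,\qquad \Omega=B(4R). \]

We are going to construct a list of layers with total weight $\sum_\ell c_\ell r_\ell=T$.
There are five kinds of layers.
\begin{itemize}
\itemsep=-0.3ex
\item
The \emph{anchor} has size $1$ and marks the origin.
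Its weight is always understood to be whatever brings the total to $T$.
\item
The \emph{cloud} has weight $1$ and size $\Theta(R^2)$.
It bends the potential, so that cells at different distances from the origin can tie.
\item
The $\rho$ \emph{balls} have sizes $|B(1)|,\ldots,|B(\rho)|$.
Their weights start at $R\rho^2$ and will be adjusted to make certain ties exact.
\item
The \emph{guide} has a tiny weight and breaks the symmetry.
\item
The \emph{switches} have still smaller weights, and each of them chooses one cell from a tie.
\end{itemize}

\subsection{The rows of the switches}
Every vertex $v$ has two \emph{spin} switches $v^-$ and $v^+$ and one \emph{link} switch,
and every edge has one \emph{edge} switch.
We number the switches by $1,\ldots,\nu$ with $\nu=3n+\mu$, and we give the guide the
number $0$.
Switch $t$ has an odd number $b_t$ and an even number $k_t$ as follows.
\[
\begin{array}{l|l|l}
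\mbox{switch } t & b_t & k_t\\ \hline
\mbox{spin } v^- & 10Kv+1 & K-6v-2\\
\mbox{link of } v & 10Kv+2K+1 & K-6v\\
\mbox{spin } v^+ & 10Kv+6K+1 & K-6v+2\\
\mbox{$j$th edge $\{v,v'\}$, where $v<v'$} & 10Kv+4K+10j+1 & 10K(v'-v)-2
\end{array}
\]
Let $b'_t=b_t+k_t+2$, and let $b_0=10K(n+1)+1$.
The numbers $b_0$, $b_t$ and $b'_t$ are the \emph{marked rows}.
They are odd, any two of them differ by at least $10$, and $b_0$ is the largest.
Furthermore $K/2\le k_t\le\rho$.

\subsection{The cloud}
Let $m^\circ=R\rho^2\sum_{j=1}^\rho\chi(B(j))$.
The balls have total weight $O(R\rho^5)$, and so $0\le\ip{m^\circ}{\chi(p)}=O(R\rho^6)=o(T)$
for every cell $p$.
For an integer $\lambda$ and $S\subseteq\Omega$ we define
\[ f_\lambda(S) ~=~ \sum_{p\in S}\left(T|p|-2\ip{m^\circ}{\chi(p)}-\lambda\right)-\|\chi(S)\|^2. \]
Suppose that the anchor is at the origin and that the balls occupy the sets $B(j)$.
By (\ref{eq:cost}), among sets $S$ of a fixed size, $f_\lambda(S)$ is then the cost of
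placing the cloud on $S$, up to an additive constant.

We need a minimizer that is not disturbed by the later steps.
Define the \emph{tolerance} of a cell $p=(x,y)$ as $e(p)=R\rho^2$ if
$\min\{|x|,|y|\}\le\rho$, and as $e(p)=1$ otherwise.
We write $e(S)=\sum_{p\in S}e(p)$, and we note that $e(\Omega)=O(R^2\rho^3)$.

\begin{lemma}
\label{le:cloud}
In polynomial time one can find an integer $\lambda$ and a set $D$ with
$B(R)\subseteq D\subseteq B(3R)$, invariant under all symmetries, such that
\begin{equation}
\label{eq:margin}
f_\lambda(S)-f_\lambda(D) ~\ge~ e(S\setminus D)+e(D\setminus S)
\mbox{\qquad for all $S\subseteq\Omega$.}
\end{equation}
\end{lemma}
\proof
The function $f_\lambda$ is quadratic in the indicator vector of $S$, and its mixed
coefficients $-2\ip{\chi(p)}{\chi(q)}$ are non-positive.
Hence the functions $f^\pm_\lambda=f_\lambda\pm e$ are submodular, and minimizers
$D^\pm_\lambda$ can be found by a minimum cut computation (Picard \& Ratliff \cite{PR}).
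These minimizers are nested, by the standard argument of Topkis \cite{Topkis}.
Indeed, omitting the index $\lambda$, submodularity yields
\[ f^+(D^+)+f^-(D^-) ~\ge~ f^+(D^+\cap D^-)+f^-(D^+\cup D^-)+2e(D^+\setminus D^-), \]
and so $D^+\subseteq D^-$.

We show that the two sets coincide for some $\lambda$.
Let $V^\pm(\lambda)$ be the minimum of $f^\pm_\lambda$.
From $f_{\lambda+1}(S)=f_\lambda(S)-|S|$ we get
\[ V^+(\lambda)\le V^+(\lambda+1)+|D^+_{\lambda+1}|,\qquad
   V^-(\lambda+1)\le V^-(\lambda)-|D^-_\lambda|. \]
Thus $V^+-V^-$ grows by at least $|D^-_\lambda|-|D^+_{\lambda+1}|$ in the step from
$\lambda$ to $\lambda+1$.
Since $0\le V^+-V^-\le2e(\Omega)$, summation gives
\[ \sum_{\lambda=RT}^{2RT-1}\left(|D^-_\lambda|-|D^+_\lambda|\right)
   ~\le~ 2e(\Omega)+|\Omega| ~=~ O(R^2\rho^3) ~<~ RT. \]
By trying all values in this range, we find $\lambda$ with $D^+_\lambda=D^-_\lambda=:D$.

As $D$ minimizes $f^-_\lambda$, we have $f_\lambda(S\cup D)-f_\lambda(D)\ge e(S\setminus D)$.
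As it minimizes $f^+_\lambda$, we have $f_\lambda(S\cap D)-f_\lambda(D)\ge e(D\setminus S)$.
Adding these inequalities and using submodularity proves (\ref{eq:margin}).
In particular $D$ is the only minimizer of $f_\lambda$, and hence it is invariant under the
symmetries.

Adding a cell $p$ to a set changes $f_\lambda$ by at most $T|p|-\lambda$, which shows
$B(R)\subseteq D$.
Removing $p$ changes $f_\lambda$ by at most $\lambda+o(T)-(T-2|\Omega|)|p|$.
Since $|\Omega|\le33R^2$, this is negative for $|p|>3R$, which shows $D\subseteq B(3R)$.
\qed

\medskip
We fix $\lambda$ and $D$, and we give the cloud the size $|D|$.

\subsection{Approximate ties}
Place the anchor at the origin, the balls on the sets $B(j)$, and the cloud on $D$.
By symmetry, the potential has the form $u(|x|)+u(|y|)$, where $u(i)=d_1+\cdots+d_i$ and
$d_i=T-2(m^\circ+\chi(D))_{\cE_i}$.
The slopes $d_i$ are integers with $0.9\,T\le d_1\le d_2\le\cdots\le T$, and $d_{i+1}-d_i$
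is twice the weight of the column $x=i$.
From $B(R)\subseteq D\subseteq B(3R)$ we obtain
\begin{equation}
\label{eq:slopes}
d_{4\rho}-d_1=O(R\rho^5),\qquad
d_{R-\rho}-d_1\ge R^2/2,\qquad
d_{i+1}-d_i=O(R)\mbox{~~for $i>\rho$.}
\end{equation}

\begin{lemma}
\label{le:near}
For every switch $t$ one can compute an odd number $a_t$ with $3\rho<a_t<R$ such that, with
$a'_t=a_t-k_t$, the following holds.
\begin{itemize}
\itemsep=-0.3ex
\item[(i)]
The integer $\Delta_t=u(a_t)+u(b_t)-u(a'_t)-u(b'_t)$ satisfies $0\le\Delta_t=O(R\rho)$.
\item[(ii)]
If $k_s>k_t$, then $a_s\le a'_t$.
\end{itemize}
\end{lemma}
\proof
Let $\varphi(a)=(u(a)-u(a-k_t))/k_t$, and let
\[ \theta ~=~ (u(b'_t)-u(b_t))/k_t ~=~ (1+2/k_t)\,d_1+O(R\rho^5). \]
Since $R\rho^5=O(T/\rho^3)$, we have $T/\rho\le\theta-d_1\le5T/K$.
Together with (\ref{eq:slopes}), this gives
$\varphi(3\rho+1)\le d_{4\rho}<\theta<d_{R-\rho}\le\varphi(R-1)$.
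Let $a_t$ be the least odd number $a>3\rho+1$ with $\varphi(a)\ge\theta$.
Then
\[ 0 ~\le~ \Delta_t ~=~ k_t(\varphi(a_t)-\theta) ~\le~ k_t(\varphi(a_t)-\varphi(a_t-2))
   ~=~ O(R\rho). \]
It follows that $d_i=(1+2/k_t)d_1+O(R\rho^5)$ for all $i$ with $a'_t<i\le a_t$.
If $k_s>k_t$, then $2d_1/k_t-2d_1/k_s\ge T/\rho^2=1000R\rho^6$.
Hence all slopes on the interval $(a'_s,a_s]$ are smaller than all slopes on $(a'_t,a_t]$,
and (ii) follows.
\qed

\medskip
Both coordinates of $(a_t,b_t)$ and of $(a'_t,b'_t)$ are odd, so these points are cells in
either lattice.
The same is true of $(a_0,b_0)$, where we put $a_0=R+1$.

\subsection{Exact ties}
We now adjust the weights of the balls.
Let $\beta(-2),\ldots,\beta(2)$ be $1,4,6,4,1$, and let $\beta(i)=0$ for $|i|>2$.

\begin{lemma}
\label{le:bump}
Let $b$ be a marked row, and let $\kappa$ be rational.
One can change the weights of the balls $B(b-5),\ldots,B(b+3)$ by integer multiples of
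$\kappa/2$, each of absolute value at most $3|\kappa|$, so that the potential of every cell
$(x,y)$ changes by $\kappa\,\beta(|x|-b)+\kappa\,\beta(|y|-b)$.
\end{lemma}
\proof
Let $1\le i\le j$.
The number of cells of $B(j)$ in the cut $\cE_i$ is $(j-i+1)^2$ for $\LL_1$, and it is
$\binom{j-i+2}{2}$ for $\LL_2$ and even $j$.
In these cases
\[ \ip{\chi(B(j))}{\chi(x,y)} ~=~ 2G(j)-G(j-|x|)-G(j-|y|), \]
where $G(i)=0$ for $i\le0$, and where $\sum_iG(i)z^i$ equals $z(1+z)/(1-z)^4$ for $\LL_1$
and $z/(1-z)^4$ for $\LL_2$.
Let $\sum_{l=0}^8\gamma_lz^l$ be the polynomial $(1-z)(1-z^2)^3$ for $\LL_1$ and
$(1-z^2)^4$ for $\LL_2$.
In both cases its product with $\sum_iG(i)z^i$ is $z(1+z)^4$, which means that
$\sum_l\gamma_l\,G(b+3-l-i)=\beta(i-b)$ for all $i$.
This sum vanishes at $i=0$.

We add $\kappa\gamma_l/2$ to the weight of the ball $B(b+3-l)$.
Here $|\gamma_l|\le6$, and for $\LL_2$ only even radii are affected.
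The claim follows from (\ref{eq:pot}).
\qed

\medskip
We call this operation a \emph{bump} of size $\kappa$ at $b$.
Bumps are applied in two rounds.

For $t=0,\ldots,\nu$ let $\omega_t=(3\nu+t)/R$.
The first round applies a bump of size $\omega_t$ at every row $b_t$ (including $b_0$), and
a bump of size $\omega_t+\Delta_t/6$ at every row $b'_t$.
Let $U$ be the resulting potential of the anchor, the balls and the cloud, and let
$\tau_t=U(a_t,b_t)$.
All values of $U$ are integer multiples of $1/(6R)$.

\begin{lemma}
\label{le:class}
The cells with $U(p)=\tau_0$ form the orbit of $(a_0,b_0)$.
For a switch $t$, the cells with $U(p)=\tau_t$ form the two orbits of $(a_t,b_t)$ and
$(a'_t,b'_t)$.
For every $t=0,\ldots,\nu$, the cells with $U(p)\le\tau_t$ lie in $B(2R)$.
\end{lemma}
\proof
We have $\tau_t=u(a_t)+u(b_t)+6\omega_t$.
For a switch, this equals $U(a'_t,b'_t)$ by the definition of $\Delta_t$.

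Conversely, assume $U(x,y)=\tau_t$ with $x\ge y\ge0$.
Since $\tau_t\ge2.7\,T\rho$ and $U(x,y)\le2Tx+O(R\rho)$, we have $x>\rho$.
Hence $U(x,y)$ is congruent modulo $1/6$ to $\beta(y-b)\,\omega_s$ if $y$ lies within
distance $2$ of a marked row $b$ of layer $s$, and it is congruent to $0$ otherwise.
These residues are smaller than $1/6$, and any two of the numbers $\omega_s$ have a ratio
of at most $4/3$.
The residue $6\omega_t$ therefore requires $s=t$ and $y=b$.
Then $x$ is determined, as $u$ is strictly increasing.

The last statement follows from $U(p)\ge0.9\,T|p|$ and $\tau_t\le T(R+\rho)+1$.
\qed

\medskip
For $t=0,\ldots,\nu$ let $p_t=(a_t,b_t)$.
We define the \emph{options} of layer $t$, its \emph{fixed part} $F_t$, and a vector
$\bar\chi_t$.
\begin{itemize}
\itemsep=-0.3ex
\item
The guide has the single option $p_0$.
We put $F_0=\{p:U(p)<\tau_0\}$ and $\bar\chi_0=\chi(p_0)$.
\item
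A spin or edge switch has the options $p_t$ and $q_t=(a'_t,b'_t)$.
We put $F_t=\{p:U(p)<\tau_t\}$ and $\bar\chi_t=\frac12\chi(p_t)+\frac12\chi(q_t)$.
\item
A link has the options $p_t$, $q_t=(-a'_t,-b'_t)$ and $\hat q_t=(-b'_t,-a'_t)$.
Its set $F_t$ consists of $\{p:U(p)<\tau_t\}$ and of the other six cells in the orbit of
$q_t$.
We put $\bar\chi_t=\frac12\chi(p_t)+\frac14\chi(q_t)+\frac14\chi(\hat q_t)$.
\end{itemize}
Layer $t$ gets the size $|F_t|+1$.
Its weight $c_t$ is $\eta$ for the guide, $\delta$ for a spin, $\mu\eps$ for a link, and
$\eps$ for an edge switch, where
\[ \eta=R^{-5},\qquad \delta=R^{-10},\qquad \eps=R^{-12}. \]
Note that $\ip{\chi(S)}{\chi(p)}=O(R^3)$ for $S\subseteq\Omega$ and $p\in\Omega$.
Hence, wherever these layers are placed in $\Omega$, their contributions to the term
$2\ip{m}{\chi(p)}$ at a cell $p\in\Omega$ are
\begin{equation}
\label{eq:small}
O(R^{-2})\mbox{ for the guide,}\qquad o(\eta)\mbox{ for all switches together.}
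\end{equation}

Let $\tilde m=\sum_{t=0}^\nu c_t(\chi(F_t)+\bar\chi_t)$.
For every switch $t$, the second round applies a bump of size
$\frac13\ip{\tilde m}{\chi(q_t)-\chi(p_t)}=O(R^{-2})$ at the row $b'_t$.
This completes the list of layers.

The bumps change the weight of every ball by $O(R\rho)$, so that it remains positive.
The layers other than the anchor have total weight $L\le20R^2$, and the anchor has weight
$H=T-L$.
No layer is larger than $B(3R)$.
All weights are integer multiples of $1/(24R^{12})$, and the construction takes polynomial
time.

\medskip
\section{Complexity of the placement problem}
\label{sec:min}
We call a layout \emph{regular} if the anchor is at the origin, the balls occupy the sets
$B(j)$, the cloud occupies $D$, and every layer $t=0,\ldots,\nu$ occupies $F_t$ together
with one of its options $z_t$.
Let $\bar w$ be the weight function that results if every layer $t$ spreads its last cell
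over its options, with the coefficients used in $\bar\chi_t$.
Let $\bar P$ be the potential of $\bar w$.

\begin{lemma}
\label{le:tie}
All options of a switch have the same value under $\bar P$.
\end{lemma}
\proof
The value $\bar P(p)$ is $U(p)-2\ip{\tilde m}{\chi(p)}$ plus the contribution of the second
round of bumps.
That contribution is $0$ at $p_t$, and it is $2\ip{\tilde m}{\chi(q_t)-\chi(p_t)}$ on the
orbit of $q_t$.
Since $U(p_t)=U(q_t)$, we get $\bar P(p_t)=\bar P(q_t)$.

Now let $t$ be a link.
The function $\bar w$ is invariant under the exchange of $x$ and $y$, except for the
weight of options in the first quadrant.
The vectors $\chi$ of these options are orthogonal to $\chi(q_t)$ and $\chi(\hat q_t)$.
Hence $\bar P(q_t)=\bar P(\hat q_t)$.
\qed

\begin{lemma}
\label{le:regular}
Every layout of minimum cost is regular, up to a translation and a symmetry.
\end{lemma}
\proof
We translate the layout so that the anchor is at the origin, and we let $m$ and $P$ refer
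to this layout.
Every cut $c$ has $m_c\le L$, and so $0.9\,T|p|\le P(p)\le T|p|$.
By Lemma~\ref{le:layers}, a layer with a cell outside $\Omega$ would also contain all of
$B(3R)$, which is impossible.
Thus all layers lie in $\Omega$.
We determine them in four steps.

\emph{The balls.}
Apart from the anchor, every row and every column has weight at most $\Gamma$, for some
$\Gamma=O(R\rho^5)$.
Moving all layers except the anchor by $(-2,0)$ changes the cost by
$2H(L-m_{\cE_1}-m_{\cE_2})$.
This change is non-negative, and hence $m_{\cE_1}\le(L+\Gamma)/2$.
The same bound holds in the other three directions, and it implies
$m_{\cE_i}\ge L-m_{\cW_1}-i\,\Gamma\ge L/2-(i+1)\Gamma$.
Therefore $T-2m_c\ge H-\Gamma$ for all cuts, and $T-2m_c\le H+2(\rho+1)\Gamma$ for all cuts
with index at most $\rho$.
Since $\rho^2\Gamma=O(R\rho^7)=o(H)$, for $j\le\rho$ every cell of $B(j)$ has a smaller
potential than every cell outside $B(j)$.
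By Lemma~\ref{le:layers}, the balls occupy the sets $B(j)$.

\emph{The cloud.}
Keep all other layers fixed.
By (\ref{eq:cost}), placing the cloud on a set $S\subseteq\Omega$ of size $|D|$ costs a
constant plus $f_\lambda(S)+\sum_{p\in S}h(p)$, where $h$ is the contribution of the bumps,
the guide and the switches to the potential.
The bumps contribute $O(R\rho)$ at cells with $\min\{|x|,|y|\}\le\rho$, and nothing at other
cells.
Together with (\ref{eq:small}), this shows $|h(p)|<e(p)$ on $\Omega$.
By (\ref{eq:margin}), the cloud occupies $D$.

\emph{The guide.}
We now know that $P=U+O(R^{-2})$ on $\Omega$, whereas distinct values of $U$ differ by at
least $1/(6R)$.
By Lemma~\ref{le:layers}, every layer $t=0,\ldots,\nu$ consists of all cells with
$U(p)<\tau_t$ and of some cells with $U(p)=\tau_t$.
By Lemma~\ref{le:class}, the guide consists of $F_0$ and one cell in the orbit of $p_0$.
We apply a symmetry that moves this cell to $p_0$.
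This leaves the anchor, the balls and the cloud in place.

\emph{The switches.}
By (\ref{eq:small}), we now have $P=\bar P+o(\eta)$ on $\Omega$.
Moreover, on any one orbit in $\Omega$ we have
\[ \bar P(p) ~=~ \mbox{constant}-2\eta\ip{\chi(p_0)}{\chi(p)}+o(\eta). \]
Let $(a,b)$ be $(a_t,b_t)$ or $(a'_t,b'_t)$ for a switch $t$, so that $0<b<b_0<a<a_0$.
On the orbit of $(a,b)$, the inner product $\ip{\chi(p_0)}{\chi(p)}$ takes the following
values.
\[
\begin{array}{cccccccc}
(a,b)&(a,-b)&(b,a)&(-b,a)&(-a,b)&(b,-a)&(-a,-b)&(-b,-a)\\ \hline
a+b & a & b+b_0 & b_0 & b & b & 0 & 0
\end{array}
\]
The first value exceeds all others by at least $1$, and the last two are below all others
by at least $1$.
Now consider a cell with $U(p)=\tau_t$ that is not an option of $t$, and compare
$\bar P(p)$ with the common value of the options from Lemma~\ref{le:tie}.
It is smaller by more than $\eta$ if $p\in F_t$, and larger by more than $\eta$ if
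$p\notin F_t$.
By Lemma~\ref{le:layers}, switch $t$ occupies $F_t$ and one of its options.
\qed

\medskip
It remains to find the best regular layout.
By (\ref{eq:diff}) and Lemma~\ref{le:tie}, a regular layout has cost
\[ C(\bar w)-\Big\|\sum_{t=1}^\nu c_t\,(\chi(z_t)-\bar\chi_t)\Big\|^2. \]
For a spin or edge switch $t$, let $g_t=\chi(q_t)-\chi(p_t)$.
This vector is $+1$ on the $k_t+2$ cuts $\cN_i$ with $b_t<i\le b'_t$, it is $-1$ on the
$k_t$ cuts $\cE_i$ with $a'_t<i\le a_t$, and it is zero elsewhere.
For a spin $s$, put $\sigma_s=1$ if $z_s=q_s$, and $\sigma_s=-1$ otherwise.
Define
\[ X=\sum_{{\rm spins}~s}\sigma_s\,g_s,\qquad
   Y=\mu\sum_{{\rm links}~t}(\chi(z_t)-\bar\chi_t)+\sum_{{\rm edges}~t}(\chi(z_t)-\bar\chi_t). \]
Then the cost equals
\begin{equation}
\label{eq:final}
C(\bar w)-\frac{\delta^2}{4}\|X\|^2-\delta\eps\ip{X}{Y}-\eps^2\|Y\|^2.
\end{equation}
Since $\|Y\|^2=O(n^6R)$, the last term is $o(\delta\eps)$.

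The intervals $(b_s,b'_s]$ of the spins are disjoint, and from bottom to top they appear in
the order $1^-,1^+,2^-,2^+,\ldots$.
By Lemma~\ref{le:near}(ii), the intervals $(a'_t,a_t]$ of the spins and links are disjoint
as well, and from left to right they appear in the order
\[ 1^+,~\mbox{link of }1,~1^-,~2^+,~\mbox{link of }2,~2^-,~\ldots \]
The intervals $(a'_t,a_t]$ of the edge switches lie to the left of all of them.
In particular, the vectors $g_s$ of the spins are pairwise orthogonal.
Hence $C_0=C(\bar w)-\frac14\delta^2\|X\|^2$ does not depend on the options, and it can be
computed in polynomial time.

Let $t$ be the link of $v$.
The row $b_t$ lies between the intervals of $v^-$ and $v^+$.
By the two orders above, $\ip{g_s}{\chi(p_t)}$ equals $k_s+2$ for $s=v^-$, and it equals
$-k_s$ for $s=v^+$.
It equals $2$ for the spins of smaller vertices and $0$ for the spins of larger vertices.
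Since every spin has $k_s=K+O(n)$, we get
\[ \ip{X}{\chi(p_t)} ~=~ K(\sigma_{v^-}-\sigma_{v^+})+O(n). \]
The vectors $\chi(q_t)$ and $\chi(\hat q_t)$ are orthogonal to $X$.
Thus $\ip{X}{\chi(z_t)-\bar\chi_t}=\pm\frac12\ip{X}{\chi(p_t)}$, and either sign can be
obtained by the choice of $z_t$.

Next let $t$ be the switch of an edge $\{v,v'\}$ with $v<v'$.
Its interval $(b_t,b'_t]$ begins between the intervals of $v^-$ and $v^+$, and it ends
between those of the two spins of $v'$.
Hence
\[ \ip{X}{g_t} ~=~ K\,\Phi_t(\sigma)+O(n^2),\qquad
   \Phi_t(\sigma):=\sigma_{v^+}+\sum_{v<i<v'}(\sigma_{i^-}+\sigma_{i^+})+\sigma_{(v')^-}. \]
Here $\ip{X}{\chi(z_t)-\bar\chi_t}=\pm\frac12\ip{X}{g_t}$, and again the sign is free.

For fixed $\sigma$, the largest possible value of $\ip{X}{Y}$ is therefore
$\frac12K\,\Phi(\sigma)+O(n^4)$, where
\[ \Phi(\sigma) ~=~ \mu\sum_{v=1}^n|\sigma_{v^-}-\sigma_{v^+}|
   ~+~\sum_{{\rm edges}~t}|\Phi_t(\sigma)|. \]
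If $\sigma_{v^-}=\sigma_{v^+}$, then reversing $\sigma_{v^+}$ increases the first part by
$2\mu$ and decreases the second part by at most $2\mu$.
So $\Phi$ has a maximizer with $\sigma_{v^+}=-\sigma_{v^-}$ for all $v$.
For every $\sigma$ with this property, $\Phi_t(\sigma)=\sigma_{(v')^-}-\sigma_{v^-}$.
The maximum of $\Phi$ is thus $2n\mu+2\mu_{\max}$, where $\mu_{\max}$ is the largest number
of edges separated by a bipartition.

By Lemma~\ref{le:regular} and (\ref{eq:final}), the minimum cost of a layout is
\[ C_0-\delta\eps K\left(n\mu+\mu_{\max}+O(1/n)\right). \]
It is at most $C_0-\delta\eps K(n\mu+\mu^*-\frac12)$ if and only if the {\sc Max-Cut}
instance has a positive answer.
We multiply all weights by $24R^{12}$, rescale the bound accordingly, and apply
Lemma~\ref{le:layers}.
This gives an equivalent instance of {\sc Grid Placement} with $O(R^2)$ integer weights of
total value $O(R^{14})$, which is polynomial in $n$.

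\begin{theorem}
\label{th:main}
{\sc Grid Placement} is strongly NP-hard under the rectilinear metric and under the maximum
metric.
\qed
\end{theorem}

The constructed instances have an optimal placement inside $\Omega$.
For either metric, the corresponding cells of $\zz^2$ lie in the square
$\{-4R,\ldots,4R\}^2$.
Hence the optimal value stays the same if we restrict the records to this square and fill
its remaining cells with records of weight zero.

\begin{theorem}
\label{th:square}
The Wiener Min-QAP on square arrays is strongly NP-hard under the rectilinear metric and
under the maximum metric.
\qed
\end{theorem}

\medskip
\section{Conclusions}
\label{sec:conclusion}
We have shown that the placement problem of Karp, McKellar \& Wong is strongly NP-hard for
two of their three metrics, and that both Wiener QAPs are strongly NP-hard on rectilinear
square arrays.
Unless P=NP, none of these problems has a pseudo-polynomial time algorithm or a fully
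polynomial time approximation scheme.
The degree of our polynomial reduction is very large, and we have not tried to lower it.

The main remaining question concerns the Euclidean metric.
Our balls change the potential only in narrow strips along the axes, and this is what allows
the cloud to stay fixed while the ties are adjusted.
We see no Euclidean substitute for this property.

It would also be interesting to know what happens when the weights take only a fixed number
of different values.
For a single value, the rectilinear placement problem is polynomially solvable \cite{Town},
whereas the number of values in our instances grows with the graph.

\end{document}
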